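# Learning to Control Mixtures of Linear Dynamical Systems without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each episode, a controller faces one of $K$ unknown linear systems and is not told which. We show that polynomially many episodes suffice to learn a model of the mixture that is accurate in total variation under every history-dependent controller. Such a model yields a nearly Bayes-optimal controller. We assume no separation, linear independence, controllability or minimum mixing weight.

If the systems share Gaussian output noise and the inputs lie in a symmetric convex set, the result holds at every horizon, even for unstable, time-varying and partially observed systems. The same task for latent Markov decision processes needs exponentially many episodes in $K$. A second theorem covers stable regulators with unknown, system-dependent process noise, once the horizon exceeds the mixing time by a polylogarithmic factor. The guarantees concern sample complexity, not running time.

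## 1 Introduction

Chen and Poor [CP22] showed how to recover several stable, well-separated linear dynamical systems (LDSs) from short unlabeled trajectories. They close by naming the controlled problem, such as mixtures of linear-quadratic regulators, as the long-term target. We study that problem in the following form.

- *Hidden systems.* An unknown mixture $\mu$ puts weights $p_1,\dots,p_K$ on linear systems $\theta_1,\dots,\theta_K$.
- *Episodes.* Each episode draws a new system from $\mu$. The learner controls it for $H$ steps and never sees its label.
- *Goal.* The learner must output a mixture $\hat\mu$ that predicts the law of an episode under every admissible policy. Exploration has the same horizon and input constraints as deployment.

We consider two cases:
$$\text{Case A:}\quad y=Gu+w,\qquad w\sim\mathcal N(0,I),$$
$$\text{Case B:}\quad x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,W).$$
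In Case A, $u$ and $y$ are the whole input and output sequences, and $\theta=G$ is any causal linear map. This includes $x_{t+1}=A_tx_t+B_tu_t$, $y_t=C_tx_t+w_t$, $x_0=0$, with a hidden state of any dimension. Case B is the model of [CP22] with inputs added. There $\theta=(A,B,W)$ and the state is observed.

Without separation, episodes cannot be clustered, and recovering the parameters can take exponentially many samples. Fitting the observed trajectories is not enough either, because a new controller may amplify a difference that the data left invisible. For latent Markov decision processes (MDPs), this obstacle forces a sample size exponential in $K$ [KECM21].

### 1.1 Main contributions

1. In Case A, $\mathrm{poly}(K,d,H,\log R,1/\epsilon)$ episodes suffice at every horizon, where $R$ bounds gains and inputs (Theorem 1). The learner gets no reset, no mixing and no second episode with the same system. The proof uses superposition: applying the difference of two inputs measures an inner product between their effects.
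2. In Case B, polynomially many episodes suffice when $H\gtrsim t_{\rm mix}\cdot\mathrm{polylog}$ (Theorem 2).
3. Exploration fixed in advance cannot achieve either result. Theorem 1 also fails without convexity of the input set (Proposition 1).

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the total variation norm of a signed measure. A *mixture* has at most $K$ atoms. The letter $\nu=\mu-\mu'$ denotes a difference of two mixtures, with coefficients $c_\theta$. Thus $\sum|c_\theta|\le2$ and $\sum|c_\theta|^{1/2}\le2\sqrt K$.

Let $P^\pi_\theta$ be the law, or density, of an episode under policy $\pi$. Subscripts extend linearly, so $P^\pi_\nu=\sum c_\theta P_\theta^\pi$. Put
$$D_H(\nu)=\sup_\pi\|P_\nu^\pi\|_1,$$
where $\pi$ ranges over admissible $H$-step policies. By convexity, deterministic policies suffice. The constants $C,c>0$ may change from line to line.

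## 2 Algorithms

### 2.1 Preliminary facts

The bounds $R,\kappa,\rho,\beta$ and the stationary covariance $\Gamma$ are defined in Section 3.1.

**Fact 1 (fitting).** Fix an experiment $\mathcal E$ that consists of one run, or two independent runs, of the hidden system. Let $\mathcal M$ be a class of mixtures containing $\mu$. From $\mathrm{poly}(K,d,H,\log R,1/\tau)\log(1/\delta)$ repetitions, one can select $\hat\mu\in\mathcal M$ with $\|\mathcal E_{\mu-\hat\mu}\|_1\le\tau/2$, with probability $1-\delta$. In Case B, replace $R$ by $\beta$.

*Proof.* Under any policy, the KL divergence between $G$ and $G'$ is at most $R^2\|G-G'\|^2/2$. In Case B it is at most $\mathrm{poly}(H,\beta)$ times the squared distance between the tuples $(A,B,W,\Gamma)$. So $\mathcal M$ has a $\tau/12$-net $\mathcal N$ for $\mathcal E$ with $\log|\mathcal N|$ polynomial. The minimum-distance estimate over $\mathcal N$ has error at most three times the best error in $\mathcal N$, plus four times the largest empirical deviation on $|\mathcal N|^2$ fixed sets [DL01, Ch. 6]. Apply Hoeffding's inequality. ∎

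**Fact 2 (idling).** In Case B, put $\varrho=\kappa\rho^L$. After $L\ge1$ steps of zero input, the conditional law of the state is within $2\beta\varrho$ of $\mathcal N(0,\Gamma)$, in expected $\|\cdot\|_1$.

*Proof.* Starting points $x,x'$ lead to Gaussians with a common covariance $\succeq I$ and means at most $\varrho|x-x'|$ apart. Take $x'$ stationary. ∎

### 2.2 The exploration loop

**Algorithm 1.** The input is a class $\mathcal M$, a family of tests $v$ with seminorms $\|\cdot\|_v$, an experiment $\mathcal E$ for each pool of tests, and tolerances $\eta,\tau$.

1. Start with a pool that contains only the zero input.
2. Repeat $\mathcal E$ and fit $\hat\mu$ by Fact 1.
3. Look for $\mu'\in\mathcal M$ and a test $v$ with $\|\mathcal E_{\mu'-\hat\mu}\|_1\le\tau/2$ and $\|\mu'-\hat\mu\|_v>2\eta$. If they exist, add $v$ to the pool and go to step 2. Otherwise return $\hat\mu$.

Suppose that $\mu\in\mathcal M$ and all fits succeed. Then the output satisfies $\|\mu-\hat\mu\|_v\le2\eta$ for every test. By the triangle inequality, each added test is *surprising*: some $\nu=\mu-\mu''$ with $\mu''\in\mathcal M$ has
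$$\|\mathcal E_\nu\|_1\le\tau\quad\text{and}\quad\|\nu\|_v>\eta.\tag{1}$$
We design $\mathcal E$ so that there can be only polynomially many surprises.

### 2.3 Superposed probes (Case A)

**Procedure.** Let $n=dH$ and let $\mathcal U\subset\mathbb R^n$ be the set of admissible input sequences. A *rule* is a measurable map $v:\mathbb R^n\to\mathcal U$ whose block $v_t(a)$ depends only on $a_1,\dots,a_t$. Constant rules are open-loop inputs. Define
$$\hat\nu_\xi(u)=\sum_Gc_Ge^{i\xi\cdot Gu},\qquad\Delta_\nu(v)=\mathbb E\,|\hat\nu_\xi(v(a))|^2,\qquad\xi=\alpha a+g,$$
where $a,g\sim\mathcal N(0,I_n)$ and $\alpha\sim\mathrm{Unif}[0,1]$ are independent. The tests are rules, with $\|\nu\|_v^2=\Delta_\nu(v/4)$.

A *probe* of a rule $v$ uses a list $\mathcal L$ of at most $K$ systems. Draw $\alpha\sim\mathrm{Unif}[1/4,1/2]$ and a uniform $\hat G\in\mathcal L$. During the episode, form
$$a_t=\alpha\,(y-\hat Gu)_t+\sqrt{1-\alpha^2}\,\zeta_t$$
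with fresh standard Gaussians $\zeta_t$, and play $u=v(a)$. Record $(\alpha,a,y)$.

For a pool $v_1=0,v_2,\dots,v_J$, define the random rule
$$z=\tfrac14\Big(s\,v_j+\sum_{i=1}^Jt_iv_i\Big).\tag{2}$$
Here $j$ is uniform on $\{1,\dots,J\}$, $s$ is uniform on $[0,1]$, and each $t_i$ has density $J\cos^2(\pi Jt/2)$ on $[-1/J,1/J]$. All are independent. The experiment $\mathcal E$ draws two independent copies $z,z'$, records their coefficients, and probes $z-z'$. This takes one episode. It is admissible because $\mathcal U$ is convex and symmetric.

**Algorithm 2.**

- *Stage 1 (open loop).* Run Algorithm 1 with all mixtures, constant rules and $\mathcal L=\{0\}$. Call the output $\hat\mu_1$.
- *Stage 2 (feedback).* Run it again with all rules and $\mathcal L=\mathrm{supp}\,\hat\mu_1$. Use the class of mixtures $\mu'$ with $\sup_{u\in\mathcal U}\|P^u_{\mu'-\hat\mu_1}\|_1\le\epsilon_1$.

**Rationale.** At a fixed frequency $\xi$, the Fourier coefficient of $\mu$ at input $u-u'$ is an inner product of two vectors in $\mathbb C^K$. Probing differences therefore measures a Gram matrix of rank at most $K$. Feedback rules need an estimate of the noise, which Stage 1 supplies.

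### 2.4 Paired runs (Case B)

**Algorithm 3.** Let $h=\lfloor(H-L)/2\rfloor$. Run Algorithm 1 with all mixtures, with deterministic $h$-step policies as tests, and with $\|\nu\|_\pi=\|P^\pi_\nu\|_1$. The experiment draws two policies independently and uniformly from the pool. It runs the first, idles for $L$ steps, and runs the second.

**Rationale.** As in the subspace step of [CP22], two nearly independent segments reveal the span of the components. This gives accuracy only at horizon $h$. A separate inequality extends it to longer horizons.

## 3 Main results

### 3.1 Model assumptions

Inputs and observations lie in $\mathbb R^d$. The weights $p_k$ are arbitrary.

**Assumption A.** Here $u=(u_0,\dots,u_{H-1})$ and $y=(y_1,\dots,y_H)$. The block $(Gu)_t$ depends only on $u_0,\dots,u_{t-1}$, and $\|G\|\le R$ for some $R\ge2$. The set $\mathcal U$ is closed, convex, symmetric and contained in the ball of radius $R$.

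Amplitude, energy and rate constraints all have this form. A known noise covariance common to all systems reduces to $I$ by causal whitening.

**Assumption B.** For some $\kappa\ge1$ and $0\le\rho<1$,
$$\|A^t\|\le\kappa\rho^t,\qquad\|B\|\le\kappa,\qquad I\preceq W\preceq\kappa I.$$
Episodes start from $x_0\sim\mathcal N(0,\Gamma)$, where $\Gamma=\sum_tA^tW(A^t)^\top$. Each $u_t$ lies in a fixed Borel set that contains $0$ and is contained in the ball of radius $\kappa$.

Put $t_{\rm mix}=1/(1-\rho)$ and $\beta=3\sqrt d\,\kappa^3t_{\rm mix}$. Splitting the state into its responses to noise and to inputs gives $(\mathbb E|x_t|^4)^{1/4}\le\beta$ under every policy.

### 3.2 Theoretical guarantees

Let $\epsilon,\delta\in(0,1/2]$.

**Theorem 1 (Case A).** Under Assumption A, for every $H\ge1$, Algorithm 2 uses at most
$$\Big(\frac{KdH\log(2R)}{\epsilon}\Big)^{C}\log\frac1\delta$$
episodes, where $C$ is absolute. With probability $1-\delta$, its output satisfies $D_H(\mu-\hat\mu)\le\epsilon$.

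**Theorem 2 (Case B).** For each integer $r\ge1$ there is a constant $C_r$ such that the following holds under Assumption B. Let $\iota=\log\big(KdH\kappa t_{\rm mix}/(\epsilon\delta)\big)$ and suppose $H\ge C_rt_{\rm mix}\iota^2$. Algorithm 3 uses at most $(KdH\kappa t_{\rm mix}/\epsilon)^{C_r}\log(1/\delta)$ episodes of length $H$. With probability $1-\delta$, its output satisfies $D_{rH}(\mu-\hat\mu)\le\epsilon$.

**Corollary 1.** Consider any episode cost, quadratic or not, whose root mean square is at most $S$ for all systems and policies. On the event of either theorem, an optimal policy for $\hat\mu$ is within $2S\sqrt{2\epsilon}$ of the Bayes-optimal cost for $\mu$.

*Proof.* By Cauchy–Schwarz, the cost of each policy differs by at most $S\sqrt{2\epsilon}$ between the two mixtures. ∎

The cost may be chosen after learning. The dependence on $R$ in Theorem 1 is logarithmic, so learning the model remains polynomial when the gains grow exponentially in $H$.

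**Proposition 1 (limits).** Take $\epsilon=\delta=1/4$, and let $K,d$ be large.

1. In either case, a learner that fixes its exploration policies in advance needs $\exp(c\min\{K,d^{1/4}\})$ episodes. This holds with $R,\kappa\le\mathrm{poly}(K,H)$.
2. If convexity is dropped from Assumption A, every learner needs $K^{c\log K}$ episodes. This holds with $H=1$ and $d,R\le\mathrm{poly}(K)$.

## 4 Related works

**Mixtures of linear systems.** The method of [CP22] builds on [KSS+20] and needs mixing and separation. Bakshi, Liu, Moitra and Yau [BLMY23] allow partial observations and random inputs, assuming linearly independent Markov parameters. Mixed linear regression can be learned without separation under a fixed Gaussian design [DK24, MLR27]. These algorithms run in polynomial time, which ours do not. They do not give a separation-free guarantee over all controllers. Bayesian control with a known finite family of linear systems is studied in [Hij19].

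**Latent MDPs.** The lower bound of [KECM21] and the general upper bound of [KMCE24] are both exponential in $K$. The bound for latent bandits in [KECM22] is exponential in $\min\{K,H\}$. Polynomial bounds are known under separation [KTT23, CDGR24]. Algorithm 1 is the disagreement-driven loop of [KMCE24]. The experiments placed in it, and their analysis, are our contribution.

**Techniques.** Analytic continuation in a thinning parameter comes from population recovery [MS13, PSW17]. Maximum-volume bases are the barycentric spanners of [AK08]. Controlling exploration through a linear witness of model error follows [SJK+19], and the determinant potential follows [DHK08]. Writing a controller as a function of the noise is the classical disturbance-feedback parametrization.

## 5 Analysis

We state five results, proved in Appendix A, and then combine them. Throughout, $\nu=\mu-\mu'$.

**Fourier coefficients control all policies.**

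**Theorem 3.** If $\Delta_\nu(v/4)\le\eta$ for all rules $v$, then $D_H(\nu)\le CK\eta^c$. If this is assumed only for constant rules, then $\sup_{u\in\mathcal U}\|P^u_\nu\|_1\le CK\eta^c$.

**Probes measure Fourier coefficients.** Say that $\mathcal L$ *$\Lambda$-covers* $G$ if every $u\in\mathcal U$ has some $\hat G\in\mathcal L$ with $|(G-\hat G)u|^2\le\Lambda$.

**Theorem 4.** Suppose the signed law of a probe of $v$ under $\nu$ has norm $\tau$. Suppose the atoms that are not $\Lambda$-covered have $\sum|c_G|\le b$. Then
$$\Delta_\nu(v)\le2b+CK^3(e^{3\Lambda}\tau)^c,\qquad c\in(0,1).$$
For a constant rule, this holds with $b=\Lambda=0$ and any list.

**Surprises are few.**

**Theorem 5.** For $\eta\in(0,1)$, put $J_*=CKn\eta^{-2}\log(KnR/\eta)$ and $\eta'=c\eta^6/(KJ_*^6)$. Let $v_1=0,v_2,\dots$ be rules. Suppose that for each $v_{J+1}$ there is a mixture $\mu'$ with
$$\mathbb E_{z,z'}\Delta_\nu(z-z')\le\eta'\quad\text{and}\quad\Delta_\nu(v_{J+1}/4)>\eta^2,$$
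where $z,z'$ are drawn by (2) from $v_1,\dots,v_J$. Then there are at most $J_*$ rules.

**Theorem 6.** In Algorithm 3, suppose the two runs have independent stationary starts given the system. There are $J_*,1/\tau\le\mathrm{poly}(K,d,h,\beta,1/\eta)$ such that at most $J_*$ successive tests satisfy (1).

**Short horizons determine longer ones.**

**Theorem 7.** In Case B, for all integers $r,h,L\ge1$,
$$D_{rh}(\nu)\le C_rK^2\Big(D_h(\nu)+\kappa\beta h\varrho+e^{-h/(18L)}\Big)^{c_r},\qquad\varrho=\kappa\rho^L.$$

**Proof of Theorem 1.** Choose $\eta$ so that $CK(4\eta^2)^c\le\epsilon$ in Theorem 3. Take $\eta'$ from Theorem 5, and set $\epsilon_1=\eta'/(16K)$.

*Stage 1.* Choose $\eta_1,\eta_1'$ in the same way for the target $\epsilon_1$. By Theorem 4 and Jensen's inequality, an inverse-polynomial $\tau$ in (1) gives $\mathbb E\Delta_\nu(z-z')\le\eta_1'$. Theorem 5 then bounds the number of rounds. Theorem 3 gives $\sup_u\|P^u_{\mu-\hat\mu_1}\|_1\le\epsilon_1$, so $\mu$ belongs to the class of Stage 2.

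*Stage 2.* Let $G$ have weight $p\ge2\epsilon_1$ in some member of that class. For every $u\in\mathcal U$,
$$\epsilon_1\le\int\min\{pP^u_G,P^u_{\hat\mu_1}\}\le\sum_{\hat G\in\mathcal L}e^{-|(G-\hat G)u|^2/8}.$$
Hence $G$ is covered with $\Lambda=8\log(K/\epsilon_1)$. Theorem 4 therefore applies with $b=4K\epsilon_1=\eta'/4$. Since $e^\Lambda$ is polynomial, an inverse-polynomial $\tau$ gives $\mathbb E\Delta_\nu(z-z')\le\eta'$. Theorem 5 bounds the number of rounds, and Theorem 3 gives $D_H(\mu-\hat\mu)\le\epsilon$.

Fact 1 and a union bound over rounds complete the proof. ∎

**Proof of Theorem 2.** Take $\eta=(\epsilon/K)^{C'_r}$. With exactly independent runs, Theorem 6 and Fact 1 give $D_h(\mu-\hat\mu)\le2\eta$ with probability $1-\delta/2$. The number $N$ of episodes is as claimed.

Choose $L=\lceil C''_rt_{\rm mix}\iota\rceil$ so that $N\beta\varrho\le\delta/4$ and $\kappa\beta H\varrho\le\eta$. By Fact 2, using real episodes changes the success probability by at most $\delta/2$. The condition on $H$ gives $h\ge H/3$ and $e^{-h/(18L)}\le\eta$. Apply Theorem 7 with $3r$ in place of $r$. ∎

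## 6 Discussion

In both cases, a mixture of linear systems can be learned well enough for control without identifying its components. Two limitations remain. Our algorithms search over mixtures and policies, and the degrees of the polynomials are large. We also do not cover system-dependent noise at very short horizons or without stability. That regime may need a counterpart of Lemma 3 for Gaussians with unequal covariances.

## Appendix A: Proofs for Section 5

### A.1 Preliminaries

**Lemma 1 (continuation).** Let $\Omega\subset\mathbb C$ be bounded, open and convex. Let $I\subset\Omega$ be a closed segment of positive length, and let $Z\subset\Omega$ be compact. Let $f$ be a random entire function and put $F=\mathbb E|f|^{1/2}$. Suppose $F\le M$ on $\Omega$, where $M\ge1$, and the mean of $F$ on $I$ is at most $\eta$. Then $F\le CM\eta^c$ on $Z$, where $C$ and $c\in(0,1)$ depend only on the three sets.

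*Proof.* Choose a compact convex $\Omega'\subset\Omega$ whose interior contains $I\cup Z$. Put $S=\sup_{\Omega'}|f|$ and $s=\sup_I|f|$. The submean inequality for $|f|^{1/2}$ gives $\mathbb ES^{1/2}\le CM$.

By Cauchy's estimate, $f$ is $CS$-Lipschitz on $I$. So the mean $m$ of $|f|^{1/2}$ on $I$ is at least $cs^{3/2}/S$. The two-constants theorem [Ran95, §4.3] gives $|f|\le s^\omega S^{1-\omega}$ on $Z$, with $\omega\in(0,1)$ depending only on the sets. Thus $|f|^{1/2}\le Cm^{\omega/3}(S^{1/2})^{1-\omega/3}$ on $Z$. Apply Hölder's inequality. ∎

One domain that we use is the triangle $\mathcal T=\{t:0<\mathrm{Re}\,t<1.1,\ |\mathrm{Im}\,t|<\mathrm{Re}\,t/7\}$.

**Lemma 2 (centers).** For any probability densities $P_\theta$ and any event $\mathcal G$,
$$\|P_\nu\|_1\le2P_\mu(\mathcal G^c)+2\sqrt K\max_{\theta_0\in\mathrm{supp}\,\mu}\int_{\mathcal G}\sqrt{P_{\theta_0}|P_\nu|}.$$

*Proof.* We have $\|P_\nu\|_1=2\int(P_\nu)_+$ and $(P_\nu)_+\le\min\{P_\mu,|P_\nu|\}\le\sum_k\sqrt{p_kP_{\theta_k}|P_\nu|}$. ∎

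**Lemma 3 (sparse sums).** Let $E(x)=\sum_{k\le N}b_ke^{x\cdot m_k}$ have real parameters, and let $X$ be a centered Gaussian vector. If $\mathbb P(|E(X)|>s)<1/(32N^2)$, then $|E(0)|\le N^2s$.

*Proof.* Put $\phi(x)=(e^{x\cdot m_k})_k$. Draw $x,x_1,\dots,x_{4N},x'_1,\dots,x'_{4N}$ independently, each distributed as $X/\sqrt2$.

Among $\phi(x),\phi(x_1),\dots,\phi(x_{4N})$, choose a maximum-volume basis of their span, breaking ties at random. By exchangeability, it includes $\phi(x)$ with probability at most $1/4$. Otherwise Cramer's rule writes $\phi(x)=\sum\lambda_i\phi(x_i)$ with $\sum|\lambda_i|\le N$. The same holds for $\phi(-x)=\sum\lambda'_j\phi(x'_j)$.

With positive probability, both expansions exist and $|E(x_i+x_j')|\le s$ for all $i,j$. Then
$$E(0)=\sum_kb_k\phi_k(x)\phi_k(-x)=\sum_{i,j}\lambda_i\lambda'_jE(x_i+x'_j),$$
which is at most $N^2s$ in absolute value. ∎

**Lemma 4.** If $T\succ0$, $S\succeq0$, $M\ne0$ and $\mathrm{tr}(MSM^*)\ge\mathrm{tr}(MTM^*)$, then $\det(T+S)\ge2\det T$.

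*Proof.* The matrix $T^{-1/2}ST^{-1/2}$ must have an eigenvalue at least $1$. ∎

For Case A, fix a center $G_0$ and a rule $v$. With $a\sim\mathcal N(0,I)$, put
$$m_G=(G-G_0)v(a),\qquad f(\alpha,\lambda)=\sum_Gc_Ge^{\alpha a\cdot m_G-\lambda|m_G|^2/2},\qquad F=\mathbb E|f|^{1/2}.$$
The $t$-th block of $m_G$ depends only on $a_1,\dots,a_{t-1}$. Hence $\mathbb Ee^{sa\cdot m_G-s^2|m_G|^2/2}=1$ for real $s$. It follows that, for complex arguments,
$$F(\alpha,\lambda)\le2\sqrt K\quad\text{whenever}\quad(\mathrm{Re}\,\alpha)^2\le2\,\mathrm{Re}\,\lambda.\tag{3}$$

### A.2 Proof of Theorem 3

Fix a deterministic policy $\pi$ and $G_0\in\mathrm{supp}\,\mu$. Let $v(a)$ be the input that $\pi$ produces on system $G_0$ when the noise is $a$. This is a rule, and it is constant if $\pi$ is open loop. Since $f(1,1)$ is the likelihood ratio $P^\pi_\nu/P^\pi_{G_0}$,
$$F(1,1)=\int\sqrt{P^\pi_{G_0}|P^\pi_\nu|}.$$

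For real $s\in[1/8,1/4]$ and $\alpha\in[0,1]$, Gaussian integration gives
$$f(i\alpha s,s^2)=\mathbb E_g\big[e^{-is\,\xi\cdot G_0v(a)}\,\hat\nu_\xi(sv(a))\big].$$
As $4sv$ is a rule, the hypothesis yields $\int_0^1F(i\alpha s,s^2)\,d\alpha\le\eta^{1/4}$.

Apply Lemma 1 to $\alpha\mapsto f(\alpha s,s^2)$ on the rectangle $|\mathrm{Re}\,\alpha|<\sqrt2$, $|\mathrm{Im}\,\alpha|<2$, with $I=[0,i]$. By (3), this gives $F(s,s^2)\le C\sqrt K\eta^c$. Next apply it to $s\mapsto f(s,s^2)$ on $\mathcal T$, where (3) also holds, with $I=[1/8,1/4]$. This gives $F(1,1)\le C\sqrt K\eta^c$. Lemma 2 finishes the proof. ∎

### A.3 Proof of Theorem 4

We may assume $0<\tau\le1$. Fix a covered atom $G_0$ and write $\sigma=\sqrt{1-\alpha^2}$.

**Step 1: an ideal probe.** Let $\mathbb Q$ be the law of a probe in which the system and $\hat G$ both equal $G_0$. Under $\mathbb Q$, the noise is $w=\alpha a+\sigma g$ with $a,g$ independent standard Gaussians. Put
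$$Y=\sum_Gc_Ge^{w\cdot m_G-|m_G|^2/2}.$$
Using another $\hat G$ only shifts the conditional means of the $a_t$. So $\tau=\mathbb E_{\mathbb Q}[\ell\,|Y|]$, where
$$\ell=\frac1{|\mathcal L|}\sum_{\hat G\in\mathcal L}e^{\zeta\cdot q_{\hat G}-|q_{\hat G}|^2/2},\qquad q_{\hat G}=\frac\alpha\sigma(G_0-\hat G)v(a).$$

Each $q_{\hat G}$ is predictable. By Markov's inequality and a union bound, with probability at least $1-\tau^{1/3}$ all of them satisfy $e^{-\zeta\cdot q-|q|^2/2}\le K\tau^{-1/3}$. By coverage, one of them has $|q|^2\le\Lambda$. On this event $\ell\ge\tau^{1/3}e^{-\Lambda}/K^2$. Therefore
$$\mathbb Q(|Y|>\tau^{1/3})\le2K^2e^\Lambda\tau^{1/3}.\tag{4}$$
For a constant rule $u$, we have $\mathbb E_{\mathbb Q}|Y|=\|P^u_\nu\|_1\le\tau$. Then (4) holds with $\Lambda=0$ for every atom $G_0$.

**Step 2: removing $g$.** Given $(\alpha,a)$, the variable $Y$ is a sum of at most $2K$ exponentials in $g$. Its value at $g=0$ is $f(\alpha,1)$. Lemma 3, (4) and Markov's inequality give
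$$\mathbb Q\big(|f(\alpha,1)|>4K^2\tau^{1/3}\big)\le CK^4e^\Lambda\tau^{1/3}.$$
Also $\mathbb E|f(\alpha,1)|\le2$. By Cauchy–Schwarz, the mean of $F(\alpha,1)$ over $[1/4,1/2]$ is at most $CK^2(e^{3\Lambda}\tau)^{1/6}$.

**Step 3: imaginary $\alpha$.** Apply Lemma 1 and (3) on the rectangle $|\mathrm{Re}\,\alpha|<1$, $|\mathrm{Im}\,\alpha|<2$. Since $|f(i\alpha,1)|\le2$ for real $\alpha$, we obtain
$$\mathbb E|f(i\alpha,1)|\le\sqrt2F(i\alpha,1)\le CK^3(e^{3\Lambda}\tau)^c,\qquad\alpha\in[0,1].$$
Write $f_{G_0}$ to show the center. Expanding the square gives
$$\mathbb E_g|\hat\nu_\xi(v(a))|^2=\sum_{G_0}c_{G_0}f_{G_0}(i\alpha,1).$$
The covered centers obey the last bound, and the others contribute at most $2b$. ∎

### A.4 Proof of Theorem 5

Fix $(a,\xi)$, and identify each rule with its value at $a$. For the true mixture, define
$$X(u)=\mathrm{diag}(\xi\cdot G_ku)_k,\qquad\Phi(u)=e^{iX(u)}(\sqrt{p_k})_k,$$
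$$S(u)=\int_0^1(\Phi(su)\otimes u)(\Phi(su)\otimes u)^*\,ds.$$
Let $u_j=v_j/4$ and $\lambda=\eta^4/(4096KnR^2)$. The potential
$$\Psi_J=\mathbb E_{a,\xi}\log\det\Big(I+\lambda^{-1}\sum_{j\le J}S(u_j)\Big)\le Kn\log(1+JR^2/\lambda)$$
depends only on $\mu$ and the pool. We show that each new rule raises it by at least $(\eta^2/16)\log2$ while $J\le J_*$. This proves the theorem.

**Step 1: aligning the two mixtures.** Define $X',\Phi'$ from $\mu'$ in the same way. Then
$$\hat\nu_\xi(z-z')=\langle\Phi(z),\Phi(z')\rangle-\langle\Phi'(z),\Phi'(z')\rangle.$$
Consider the maps $T\psi=\mathbb E_z[\psi(z)\Phi(z)]$ and $T'\psi=\mathbb E_z[\psi(z)\Phi'(z)]$. Their Gram operators $\mathcal A=T^*T$ and $\mathcal A'=T'^*T'$ have rank at most $K$. Hence
$$\|\mathcal A-\mathcal A'\|_{\rm tr}\le\vartheta:=\big(2K\,\mathbb E_{z,z'}|\hat\nu_\xi(z-z')|^2\big)^{1/2}.$$

The Powers–Størmer inequality [PS70] states that $\|\mathcal A^{1/2}-\mathcal A'^{1/2}\|_{\rm HS}^2\le\|\mathcal A-\mathcal A'\|_{\rm tr}$. The maximum of $\mathrm{Re}\,\mathrm{tr}(T'^*UT)$ over contractions $U$ of $\mathbb C^K$ is attained at a unitary. By polar decomposition, this maximum is at least $\mathrm{tr}(\mathcal A'^{1/2}\mathcal A^{1/2})$. So some unitary $U$ satisfies
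$$\mathbb E_z|e(z)|^2\le\vartheta,\qquad e=U\Phi-\Phi'.$$

**Step 2: smoothing.** Let $o=\sum_it_iu_i$ be the small shift in (2), and put $V=\mathbb E_o[e^{-iX'(o)}Ue^{iX(o)}]$. For every $x$,
$$e^{-iX'(o)}Ue^{iX(o)}\Phi(x)=\Phi'(x)+e^{-iX'(o)}e(x+o).\tag{5}$$
Since $u_1=0$, we have $\mathbb E|e(o)|^2\le J\vartheta$. Using (5) and its counterpart for $U^*$,
$$|V\Phi(0)-\Phi'(0)|\le\sqrt{J\vartheta},\qquad|V^*\Phi'(0)-\Phi(0)|\le\sqrt{J\vartheta}.\tag{6}$$

Define a linear map by $M(\phi\otimes u)=(VX(u)-X'(u)V)\phi$. As $V$ is a contraction, $\|M\|_{\rm HS}^2\le4KR^2|\xi|^2$.

Differentiating the left side of (5) in $t_j$ and averaging gives $iM(\Phi(x)\otimes u_j)$. Integrate by parts on the right side, where the constant term drops out. The density of $t_j$ vanishes at its endpoints and has Fisher information $\pi^2J^2$. Thus
$$|M(\Phi(x)\otimes u_j)|^2\le\pi^2J^2\,\mathbb E_o|e(x+o)|^2.$$
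Take $x=su_j$, integrate over $s$ and sum over $j$:
$$\sum_{j\le J}\mathrm{tr}(MS(u_j)M^*)\le\pi^2J^3\vartheta.\tag{7}$$

**Step 3: the new rule.** Let $u=u_{J+1}$ and $E(s)=V\Phi(su)-\Phi'(su)$. Then
$$\frac{dE}{ds}=iX'(u)E+iM(\Phi(su)\otimes u).$$
The first term generates a unitary flow, so $|E(1)|\le|E(0)|+\mathrm{tr}(MS(u)M^*)^{1/2}$. Together with (6), this gives
$$|\hat\nu_\xi(u)|\le2\sqrt{J\vartheta}+\mathrm{tr}(MS(u)M^*)^{1/2}.\tag{8}$$

Now let $(a,\xi)$ be random. Since $|\hat\nu_\xi|\le2$, the event $|\hat\nu_\xi(u)|>\eta/2$ has probability at least $3\eta^2/16$. Each of the events $|\xi|^2>32n/\eta^2$ and $\vartheta^2>32K\eta'/\eta^2$ has probability at most $\eta^2/16$. So with probability at least $\eta^2/16$, the first event holds and the other two fail.

In that case, the choice of $\eta'$ makes (7) at most $\eta^2/32$. Also $\lambda\|M\|_{\rm HS}^2\le\eta^2/32$, while (8) gives $\mathrm{tr}(MS(u)M^*)\ge\eta^2/16$. By Lemma 4, the determinant doubles. In all other cases it does not decrease. ∎

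### A.5 Proof of Theorem 6

In this proof, $Q$ denotes a polynomial in $K,d,h,\beta$ that may change between lines. Take $\tau\le1$.

**Step 1: reduction to one free atom.** Let $\bar P_\theta$ be the joint law of a uniform pool index and the resulting run. Write $(p'_l,\theta'_l)$ for the weights and atoms of $\mu'$. Testing (1) against $\psi\otimes\psi$ with $|\psi|\le1$ gives
$$p'_l\langle\psi,\bar P_{\theta'_l}\rangle^2\le\sum_kp_k\langle\psi,\bar P_{\theta_k}\rangle^2+\tau.$$
By Hahn–Banach separation, $\sqrt{p'_l}\,\bar P_{\theta'_l}$ is within $\sqrt\tau$ of $\sum_k\alpha_{lk}\sqrt{p_k}\,\bar P_{\theta_k}$ for some vector with $|\alpha_l|\le1$. Put
$$\sigma_l=\sum_k\alpha_{lk}\sqrt{p_k}\,\delta_{\theta_k}-\sqrt{p'_l}\,\delta_{\theta'_l},\qquad\sigma_0=\frac{\nu-\sum_l\sqrt{p'_l}\,\sigma_l}{2\sqrt K}.$$
Each of these has the form $\sigma=\sum_kb_k\delta_{\theta_k}-b'\delta_{\theta'}$, with $\sum|b_k|\le1$ and $0\le b'\le1$. Each satisfies $\|P^{\pi_j}_\sigma\|_1\le J\sqrt\tau$ on the pool. For a surprising policy $\pi$, one of them has $\|P^\pi_\sigma\|_1>\eta/(3\sqrt K)$. Fix that one.

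**Step 2: a linear witness.** For any deterministic policy, let $P_{\theta,t}$ be the density of $(x_0,\dots,x_t)$. Its score $s_{\theta,t}=\nabla_{x_t}\log P_{\theta,t}$ is linear in $z_t=(x_t,x_{t-1},u_{t-1})$, with norm at most $3\kappa$. Here $z_0=(x_0,0,0)$. Define
$$g_t=\nabla_{x_t}P_{\sigma,t}-P_{\sigma,t}s_{\theta',t}=\sum_kb_kP_{\theta_k,t}(s_{\theta_k,t}-s_{\theta',t}).$$

The Gaussian $L^1$ Poincaré inequality [Pis86] states that $\mathbb E|\phi-\mathbb E\phi|\le\sqrt{\pi\|\Sigma\|/2}\;\mathbb E|\nabla\phi|$ under $\mathcal N(m,\Sigma)$. Apply it under the conditional law of $x_t$ for $\theta'$, with $\phi$ equal to $P_{\sigma,t}$ divided by that conditional density. This gives $\|P_{\sigma,t}\|_1\le\|P_{\sigma,t-1}\|_1+2\beta\|g_t\|_1$. The initial term is $|\sum_kb_k-b'|\le J\sqrt\tau$, so
$$\|P^\pi_\sigma\|_1\le J\sqrt\tau+2\beta\sum_t\|g_t\|_1.\tag{9}$$

Conversely, use Landau's inequality $\|\phi'\|_1^2\le4\|\phi\|_1\|\phi''\|_1$ in each coordinate of $x_t$. The second derivative of $P_{\sigma,t}$ in such a coordinate has norm at most $4$. Bounding $P_{\sigma,t}s_{\theta',t}$ by Cauchy–Schwarz, we get
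$$\|g_t\|_1\le Q\|P^\pi_\sigma\|_1^{1/2}.\tag{10}$$

**Step 3: the potential.** Put $m_t=\sum_kP_{\theta_k,t}$ and $\phi_t=(P_{\theta_k,t}/m_t)_k\otimes z_t$. Then $g_t=m_tM_t\phi_t$ for a matrix $M_t$ that does not depend on the policy. Let
$$M=\bigoplus_tM_t,\qquad S^\pi=\bigoplus_t\int\phi_t\phi_t^\top m_t,\qquad q(\pi)=\mathrm{tr}(MS^\pi M^\top).$$
The matrix $S^\pi$ depends only on $\mu$ and $\pi$. Its dimension and trace, and $\|M\|_{\rm HS}$, are at most $Q$.

By (9) and Cauchy–Schwarz, the surprising policy has $q(\pi)\ge\eta^2/Q$ once $\tau$ is small. For a pool policy, interpolate the $L^2(m_t)$ norm of $M_t\phi_t$ between its $L^1$ norm, bounded by (10), and its $L^4$ norm, bounded by $Q$. This gives $q(\pi_j)\le Q(J\sqrt\tau)^{1/3}$.

Choose $\lambda=\eta^2/Q$ with $Q$ large enough. Choose a polynomial $J_*$ with $2^{J_*-1}>(1+J_*Q/\lambda)^Q$, and then an inverse-polynomial $\tau$ small enough for all $J\le J_*$. By Lemma 4, each surprise doubles $\det(I+\lambda^{-1}\sum_jS^{\pi_j})$. This determinant is at most $(1+JQ/\lambda)^Q$, so the pool never reaches size $J_*$. ∎

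### A.6 Proof of Theorem 7

**Lemma 5 (thinning).** Consider an experiment $\mathcal R$ whose successive stages have positive conditional densities $R_{\theta,i}$. Its thinning with center $\theta_0$ and rate $t$ uses the densities $(1-t)R_{\theta_0,i}+tR_{\theta,i}$. Fix $\gamma\in(0,1]$. Suppose every thinning with $\theta_0\in\mathrm{supp}\,\mu$ and $t\in[\gamma/2,\gamma]$ has norm at most $\eta$ under $\nu$. Then $\|\mathcal R_\nu\|_1\le C_\gamma K\eta^{c_\gamma}$.

*Proof.* Let $t\in\mathcal T$, $Y\ge-1$ and $x=Y\,\mathrm{Re}\,t\ge-1.1$. Then
$$|1+tY|^2\le(1+x)^2+\frac{x^2}{49}\le(1+x)^2+\frac{x^2(8+8x+x^2)}{16}=\Big(1+\frac x2\Big)^4.$$
Under $\theta_0$, the variables $Y_{\theta,i}=R_{\theta,i}/R_{\theta_0,i}-1$ have conditional mean zero. Hence $\mathbb E\prod_i|1+tY_{\theta,i}|^{1/2}\le1$. Apply Lemma 1 on $\mathcal T$ to $f(t)=\sum_\theta c_\theta\prod_i(1+tY_{\theta,i})$, and then Lemma 2 at $t=1$. ∎

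Let $E$ be the quantity in parentheses in Theorem 7. We may assume $E\le1/2$, so that $\beta\varrho\le1/2$ and $h\ge L$. Put $N=\lceil rh/L\rceil$. Fix a deterministic policy on $N$ blocks of $L$ steps, and a center $\theta_0=(A_0,B_0,W_0)\in\mathrm{supp}\,\mu$.

**Step 1: splicing.** For a system $\theta$, define two conditional laws of block $b$ given the past.

- The *continuing* law $P_b$ follows the dynamics of $\theta$.
- The *restarting* law $Q_b$ takes a fresh stationary copy of $\theta$ and feeds it the inputs of block $b-1$, or zeros if $b=1$. Let $\tilde x_0$ be its resulting state, and put $\chi=x_{(b-1)L}-\tilde x_0$. The policy then controls the copy, but is shown $\tilde x_j+A_0^j\chi$ after $j$ steps.

After a restart, the shown states obey
$$x_{j+1}=Ax_j+Bu_j+w_j+(A_0-A)A_0^j\chi.\tag{11}$$

Let $P^g_\theta$ be the product of the density of $x_0$ and the kernels $gP_b+(1-g)Q_b$. Thus $P^1_\theta$ is the true law. Let $\Pi_\theta$ be the law of $mN$ independent stationary runs of $L$ steps with zero input, which we call *passive* runs. The absolute constant $m$ is fixed in Step 3. Put $\gamma=1/(24(m+2)r)$.

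**Step 2: small real $g$.** We claim that
$$\Big\|\sum_\theta c_\theta P^g_\theta\otimes\Pi_\theta\Big\|_1\le C_rKE^{c_r}\qquad\text{for }g\in[\gamma/2,\gamma].\tag{12}$$
Condition on which blocks restart. Between restarts, keep the same copy and the same correction $A_0^j\chi$, with $\chi=0$ before the first restart. By induction, shown states at block ends have mean norm at most $3\beta$, and $\mathbb E|\chi|\le4\beta$. In continuing blocks, the last term of (11) has norm at most $2\kappa\varrho|\chi|$. So this construction changes each law by at most $8\kappa\beta\varrho NL$.

The construction is a sequential experiment with one stage for each copy and each passive run. A thinning of it can be carried out in one episode. Simulate the stages assigned to the center, and idle for $L$ steps before each of the other, *real*, stages.

Count $x_0$, each block and each passive run as one item. There are at most $2(m+2)rh/L$ items, and each real item costs at most $3L$ steps. Let $p$ be the conditional probability that more than $h/(3L)$ items are real at rate $\gamma$. By Fact 2, every thinning of rate at most $\gamma$ has norm at most $D_h(\nu)+4\beta h\varrho+4p$.

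Without conditioning on the restarts, each item is real with probability at most $2\gamma$ given the earlier items. A Chernoff bound gives $\mathbb Ep\le e^{-h/(18L)}$. Lemma 5 and Jensen's inequality now yield (12).

**Step 3: complex $g$.** Let $\mathcal G=\{|x_{bL}|\le1/\varrho\text{ for all }b\}$. We claim that
$$\int_{\mathcal G}\sqrt{P^1_{\theta_0}\Pi_{\theta_0}\,|P^g_\theta|\,\Pi_\theta}\le1\qquad\text{for }|2g-1|<2.\tag{13}$$
Write $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{PQ}$. Let $\omega$ be its value between one passive run of $\theta$ and one of $\theta_0$. Let $\alpha_b=\mathrm{Hel}^2(P_b,Q_b)$, a function of the past. By (11) and convexity, $\alpha_b\le\mathbb E[\chi^\top Z\chi\mid\text{past}]/8$, where
$$Z=\sum_{j<L}(A_0^j)^\top(A-A_0)^\top W^{-1}(A-A_0)A_0^j.$$

Suppose $|x_{(b-1)L}|\le1/\varrho$, and draw block $b$ from either $P_b$ or $Q_b$. In the next offset $\chi$, the responses to the inputs of block $b$ cancel. What remains is two centered Gaussians with covariances $\preceq\Gamma$, plus a remainder. The remainder is $A^Lx_{(b-1)L}$ under $P_b$, and $(A^L-A_0^L)\tilde x_0+A_0^Lx_{(b-1)L}$ under $Q_b$. Its $L^2$ norm is at most $2$. Since $\Gamma\succeq I$, we get $\mathbb E\alpha_{b+1}\le2\,\mathrm{tr}(Z\Gamma)$. The same bound holds for $\mathbb E\alpha_1$.

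Because $A_0^j\Gamma_0(A_0^j)^\top\preceq\Gamma_0$, the chain rule gives $\mathrm{tr}(Z\Gamma_0)\le2\,\mathrm{KL}(\theta_0\|\theta)$, where the divergence is between passive runs. If $\omega\le1/2$, diagonalizing these two centered Gaussians simultaneously shows that $\mathrm{KL}\le C\omega$ and $\Gamma\preceq C\Gamma_0$. If $\omega>1/2$, use $\alpha_{b+1}\le1$. In both cases $\mathbb E\alpha_{b+1}\le C_1\omega$ with $C_1$ absolute.

Write $gP_b+(1-g)Q_b=\bar P\,(1+(2g-1)x)$, where $\bar P=(P_b+Q_b)/2$ and $x=(P_b-Q_b)/(P_b+Q_b)$. Then $\int\bar Px=0$ and $\int\bar Px^2\le2\alpha_b$. So the modulus of this kernel is at most $3\bar P$, and by Cauchy–Schwarz it has mass at most $1+4\alpha_b$. With $\alpha_{N+1}=0$, this gives
$$\int|gP_b+(1-g)Q_b|\,(1+4\alpha_{b+1})\le(1+4\alpha_b)(1+12C_1\omega).$$
Iterating yields $\int_{\mathcal G}|P^g_\theta|\le e^{16C_1N\omega}$. By Cauchy–Schwarz, the left side of (13) is at most $e^{8C_1N\omega}(1-\omega)^{mN}$. Taking $m=\lceil8C_1\rceil$ proves (13).

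**Step 4: conclusion.** Under the law $P^1_{\theta_0}\otimes\Pi_{\theta_0}$, consider
$$f(g)=1_{\mathcal G}\sum_\theta c_\theta\frac{P^g_\theta\,\Pi_\theta}{P^1_{\theta_0}\Pi_{\theta_0}}.$$
By (12), (13) and Lemma 1, $\mathbb E|f(1)|^{1/2}\le C_rKE^{c_r}$. At $g=1$ the experiment does not depend on the center, so Lemma 2 applies to it. The event $\mathcal G^c$ has probability at most $(N+1)\beta\varrho$. Discarding the passive runs proves the theorem. ∎

## Appendix B: Proof of Proposition 1

**Part 1.** Let $q=\lfloor c\min\{K,d^{1/4}\}\rfloor$ and $a=6/\sqrt H$. For a unit vector $v$, consider the systems
$$y_{t+1}=b\,e_1\langle v,u_t\rangle+w_t,\qquad|u_t|\le1.$$
They belong to both cases. Let $\mu_+$ and $\mu_-$ put weight $2^{1-q}\binom qj$ on $b=ja$, for even and odd $j$ respectively. The constant input $v$ reveals $j$ with probability at least $0.99$. So $D_H(\mu_+-\mu_-)\ge1.9$, and a successful learner must tell the two mixtures apart.

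Fix a policy, let $v$ be uniform on the sphere, and put $V=\sum_t\langle v,u_t\rangle^2$. The likelihood ratio against $b=0$ has the form $\ell_b=e^{bS-b^2V/2}$ with $S$ real.

On the event $V\le H/(18q^2)$, we have $|\ell_{b+ib'}|\le e\,\ell_b$ for $|b'|\le qa$. Cauchy's estimate on circles of radius $qa$ then bounds the $L^1$ norm of the $q$-th finite difference, with step $a$, by $e\,q!/q^q$. So this event contributes at most $2^{1-q}e$ to the distance between the two laws.

Under $b=0$, the inputs are independent of $v$, and Jensen's inequality gives $\mathbb Ee^{dV/(4H)}\le\sqrt2$. The complementary event therefore has probability at most $\sqrt2e^{-d/(72q^2)}$. Since $\mathbb E\ell_b^2\le e^{36q^2}$, Cauchy–Schwarz bounds its contribution by $C2^{-q}$ when $c$ is small. Thus $N$ episodes give distance at most $CN2^{-q}$ on average over $v$.

**Part 2.** Take $K=4^q$, and index the input coordinates by $(i,j)\in[q]\times[K]$. Let $\mathcal U$ consist of $0$ and the vectors $\pm\sum_ie_{(i,j_i)}$. Fix a hidden tuple $j^*$. For sign vectors $b,b'\in\{\pm1\}^q$, define
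$$y_i=3q\Big(b'_i\,u_{(i,j_i^*)}+b_i\sum_{j\ne j_i^*}u_{(i,j)}\Big)+w_i.$$
Under the null, $b=b'$ is uniform, so the null does not depend on $j^*$. Under the alternative, $b$ is uniform and $b'$ is independently uniform subject to $\prod_ib'_i=1$.

The two laws agree on every input except the pair indexed by $j^*$, where their distance exceeds $0.99$. Under the null, some $j^*$ is tried within $N$ episodes with probability at most $N/K^q$. Hence $N\ge cK^q$. ∎

## References

- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- [BLMY23] A. Bakshi, A. Liu, A. Moitra, M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. arXiv:2307.06538.
- [CDGR24] F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920.
- [CP22] Y. Chen, H. V. Poor. Learning mixtures of linear dynamical systems. arXiv:2201.11211.
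- [DHK08] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [Hij19] O. Hijab. The adaptive LQ regulator. arXiv:1901.04574.
- [KECM21] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. *NeurIPS*, 2021.
- [KECM22] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528.
- [KMCE24] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.
- [KSS+20] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
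- [KTT23] C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. arXiv:2211.09403.
- [MLR27] Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- [MS13] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
- [PS70] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
- [PSW17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- [Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- [SJK+19] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes. *COLT*, 2019.
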